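# A Short Proof of Perfect Secrecy for State-Secrecy Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor reports the state of an unstable linear plant to a user over a lossy link, and an eavesdropper overhears some of the packets. Tsiamis, Gatsis and Pappas showed that, under their State-Secrecy Code, one packet that reaches the user but not the eavesdropper makes the eavesdropper's estimation error diverge exponentially, while the user's estimate stays optimal. Their model has positive definite noise covariances, reliable acknowledgments, and packet losses of arbitrary distribution that are independent of the noise. We give a short proof of this theorem in the same model. One noise vector is absent from every intercepted packet, so its contribution to the state covariance is a lower bound on the eavesdropper's error covariance. No recursion for that covariance and no comparison between channels is needed. With direct state measurements, the proof gives the original constant and also covers independent non-Gaussian noise. With output measurements, Gaussian noise and a steady-state Kalman filter, it gives the original bound without its subtracted constant.

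## I. Introduction

Sensors in networked control systems often transmit over a shared medium, where anyone in range can listen. Encryption is one way to keep their data confidential. Another, which goes back to the wire-tap channel [2], is to exploit the imperfections of the listener's link. For remote estimation, the mechanisms of [3], [4] do this by withholding transmissions. Under suitable conditions they make the eavesdropper's expected error unbounded, at some cost to the user.

Tsiamis, Gatsis and Pappas [1] obtained an almost sure guarantee without that cost. Their State-Secrecy Code sends the difference between the current state and its prediction from the last acknowledged state. For an unstable plant, their main theorem says that a single *critical event*, a packet received by the user and missed by the eavesdropper, forces the eavesdropper's error to diverge. Later work adapted the code to stable modes [5], [6], and studied acknowledgments that are attacked [7] or unavailable [8].

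The proofs of this theorem known to us follow the eavesdropper's covariance through time. The one in [1] rests on six auxiliary results. It describes the eavesdropper's sigma-algebra and reduces to Gaussian conditioning (Lemmas 3 and 4 there). It derives a Schur complement recursion (Proposition 1) and solves it by induction when all later packets are intercepted (Lemma 1). It then passes to general channels by a coupling and a monotonicity property (Lemmas 5 and 6). The analysis in [6], which treats a wider family of codes, keeps the comparison step and studies a Riccati recursion through information matrices.

This paper shows that none of those steps is needed for the theorem of [1]. The starting point is due to its authors. In [1, Remark 1] they expand each packet in the process noise and explain, as intuition for the design, that the eavesdropper never learns the noise at the critical time. We turn that intuition into the whole proof. After conditioning on the critical event alone, the missing noise is independent of the eavesdropper's data and the rest of the state *jointly*. The textbook fact that covariances of independent terms add then gives the bound at every later time.

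Section II recalls the model. Within it, the paper provides:

- A proof of [1, Theorem 1] from one short lemma, with the same constant. The noise vectors must be independent with finite covariances, but need not be Gaussian (Section III).
- A proof of [1, Theorem 2], on Gaussian output measurements with a steady-state filter, by the same argument. The constant subtracted in the original bound is removed (Section IV).

Section V shows that the lemma can hold with equality, and Section VI concludes. The proofs are in the Appendix and use no result of [1].

## II. Problem Formulation

The model and the notion of secrecy are those of [1].

### A. Dynamical system model

The plant is

$$x_{k+1}=Ax_k+w_{k+1},\qquad y_k=Cx_k+v_k,\qquad k\ge0, \tag{1}$$

with state $x_k\in\mathbb R^n$ and output $y_k\in\mathbb R^m$. The vectors $x_0,w_1,w_2,\dots,v_0,v_1,\dots$ are mutually independent with mean zero. The covariances of $x_0$, $w_k$ and $v_k$ are $\Sigma_0\succ0$, $Q\succ0$ and $R$. In [1] all these vectors are Gaussian. We require this only in Section IV.

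**Assumption 1.** The spectral radius of $A$ satisfies $\rho(A)>1$.

It is convenient to treat the initial state as the first noise vector. We write $w_0=x_0$, $Q_0=\Sigma_0$, and $Q_k=Q$ for $k\ge1$. A prime denotes transpose, a star denotes conjugate transpose, and $\|\cdot\|$ is the Frobenius norm.

### B. Channel model

At time $k$ the sensor sends a packet $z_k\in\mathbb R^n$. The indicators $\gamma_{u,k},\gamma_k\in\{0,1\}$ record whether it reaches the user and the eavesdropper, who observe

$$h_{u,k}=\begin{cases}z_k,&\gamma_{u,k}=1,\\ \varepsilon,&\gamma_{u,k}=0,\end{cases}\qquad h_{k}=\begin{cases}z_k,&\gamma_{k}=1,\\ \varepsilon,&\gamma_{k}=0,\end{cases} \tag{2}$$

respectively. Here $\varepsilon\notin\mathbb R^n$ marks an erasure. The sequence $g=(\gamma_{u,k},\gamma_k)_{k\ge0}$ is independent of $(w_k,v_k)_{k\ge0}$, and its law is otherwise arbitrary. The user acknowledges each packet it receives. Every acknowledgment reaches both the sensor and the eavesdropper.

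### C. Encoder definition

A coding scheme forms $z_k$ from the outputs $y_{0:k}=(y_0,\dots,y_k)$ and the acknowledgments received before time $k$. The scheme and the system parameters are public.

### D. MMSE estimation

By time $k$, the user has observed $\mathcal I^u_k=h_{u,0:k}$ and the eavesdropper has observed $\mathcal I_k=(h_{0:k},\gamma_{u,0:k})$. Since erasures are visible, $\mathcal I_k$ determines the outcomes of both links up to time $k$. The eavesdropper's minimum mean square error estimate and error covariance are

$$\hat x_k=\mathbb E\{x_k\mid\mathcal I_k\},\qquad P_k=\operatorname{Cov}\{x_k\mid\mathcal I_k\}=\mathbb E\{(x_k-\hat x_k)(x_k-\hat x_k)'\mid\mathcal I_k\}.$$

The user's $\hat x_{u,k}$ and $P_{u,k}$ are defined in the same way from $\mathcal I^u_k$.

### E. Problem

**Definition 1 (Perfect secrecy [1]).** A coding scheme achieves *perfect secrecy* if, with probability one,

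1. $\hat x_{u,k}=\mathbb E\{x_k\mid y_{0:k}\}$ and $P_{u,k}=\operatorname{Cov}\{x_k\mid y_{0:k}\}$ whenever $\gamma_{u,k}=1$, and
2. $\operatorname{tr}P_k\to\infty$ as $k\to\infty$.

Our task is to verify both properties for the two codes of [1], with an exponential rate in the second property.

## III. Perfect Secrecy with State Measurements

In this section $C=I$ and $R=0$, so $y_k=x_k$. The *reference time* $t_k$ is the largest $t<k$ with $\gamma_{u,t}=1$. If there is none, $t_k=-1$, and we set $x_{-1}=0$.

**Definition 2 (State-Secrecy Code [1]).** The sensor transmits

$$z_k=x_k-A^{k-t_k}x_{t_k}. \tag{3}$$

**Definition 3 (Critical event [1]).** The critical event at time $k$ is $\mathcal B_k=\{\gamma_{u,k}=1,\ \gamma_k=0\}$.

**Example 1.** The table writes five packets in terms of the noise.

| $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\gamma_{u,k}$ | 1 | 0 | 1 | 0 | 1 |
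| $\gamma_k$ | 1 | 1 | 0 | 1 | 1 |
| $z_k$ | $w_0$ | $w_1$ | $Aw_1+w_2$ | $w_3$ | $Aw_3+w_4$ |

Each noise vector stays in the packets until the next acknowledgment and is never sent again. Time $2$ is critical, so $w_2$ appears only in a packet that the eavesdropper misses. ⋄

The following is [1, Theorem 1], without the Gaussian assumption.

**Theorem 1 (Perfect secrecy).** *Consider system (1) under Assumption 1, with $y_k=x_k$, channel (2) and code (3).*

*(i) If $\mathbb P\big(\bigcup_{k\ge0}\mathcal B_k\big)=1$, the code achieves perfect secrecy.*

*(ii) For every $k_0\ge0$, almost surely on $\mathcal B_{k_0}$,*

$$\operatorname{tr}P_k\ge c\,\rho(A)^{2(k-k_0)}\quad\text{for all }k\ge k_0, \tag{4}$$

*where $c=\min\{\lambda_{\min}(Q),\lambda_{\min}(\Sigma_0)\}>0$.* ⋄

Inequality (4) comes from taking the trace in the next lemma, which holds whatever the channel does at other times.

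**Lemma 1 (Missing noise).** *In the setting of Theorem 1, for $k\ge k_0\ge0$,*

$$P_k\succeq A^{k-k_0}Q_{k_0}(A')^{k-k_0}\quad\text{almost surely on }\mathcal B_{k_0}. \tag{5}$$

**Remark 1.** The proof relies on the weight in (3) being a power of $A$, which cancels all noise up to the reference time. It does not cover the other weights used in [5], [6] to protect stable modes. ⋄

### A. Rate of increase of the eavesdropper's error covariance

Lemma 1 also compares the eavesdropper with an observer who receives nothing, whose error covariance is $P^{op}_k=\operatorname{Cov}\{x_k\}$.

**Corollary 1 (Rate of increase).** *In the setting of Theorem 1 there is a constant $b$, depending only on $A,Q,\Sigma_0$, such that for $k\ge k_0\ge0$,*

$$\operatorname{tr}P^{op}_k\le b\,\|A^{k_0}\|^2\operatorname{tr}P_k\quad\text{almost surely on }\mathcal B_{k_0}.$$

This recovers the conclusion of [1, Corollary 1] that, after a critical event, the error is at least a fixed fraction of the open-loop error. The factor printed there is $\rho(A)^{-2k_0}$. Section V shows that the factor must instead grow with $k_0$.

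## IV. Perfect Secrecy with Output Measurements

Now let the initial state and both noises be Gaussian, let $R\succ0$, and let $(A,C)$ be detectable. Following [1], the sensor computes the Kalman estimate $\bar x_k=\mathbb E\{x_k\mid y_{0:k}\}$, with $\bar x_{-1}=0$, and transmits

$$z_k=\bar x_k-A^{k-t_k}\bar x_{t_k}. \tag{6}$$

As in [1], the filter starts in steady state. That is, $\Sigma_0=\bar P$, where $\bar P\succeq0$ solves the algebraic Riccati equation

$$\bar P=A\Pi A'+Q,\qquad \Pi=\bar P-\bar PC'(C\bar PC'+R)^{-1}C\bar P. \tag{7}$$

**Theorem 2.** *Consider system (1) under Assumption 1, with Gaussian initial state and noises, $R\succ0$, $(A,C)$ detectable and $\Sigma_0=\bar P$, together with channel (2) and code (6).*

*(i) If $\mathbb P\big(\bigcup_{k\ge0}\mathcal B_k\big)=1$, the code achieves perfect secrecy.*

*(ii) For every $k_0\ge0$, almost surely on $\mathcal B_{k_0}$,*

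$$\operatorname{tr}P_k\ge\lambda_{\min}(Q)\,\rho(A)^{2(k-k_0)}\quad\text{for all }k\ge k_0. \tag{8}$$

The bound in [1, Theorem 2] has the form $c\rho(A)^{2(k-k_0)}-c'$ with $c,c'>0$, so it follows from (8). As in [1], the filter's innovations take the place of the process noise. The term $c'$ arises there from first bounding the error in estimating $\bar x_k$. The argument of Lemma 1 applies to $x_k$ directly.

## V. A Closed-Form Example

Take state measurements. Suppose the user receives every packet and the eavesdropper misses only the one at time $k_0$. Then $z_j=w_j$ for all $j$, so at time $k\ge k_0$ the eavesdropper knows exactly the vectors $w_j$ with $j\le k$ and $j\ne k_0$. Hence

$$P_k=A^{k-k_0}Q_{k_0}(A')^{k-k_0},$$

and (5) is an equality. For a scalar plant with $\Sigma_0=Q$, so is (4).

In this example $P_{k_0}=Q$ for every $k_0\ge1$, whereas $\operatorname{tr}P^{op}_{k_0}\ge\lambda_{\min}(\Sigma_0)\|A^{k_0}\|^2$. The factor $\|A^{k_0}\|^2$ in Corollary 1 is therefore of the best possible order.

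## VI. Conclusion

For unstable plants, the secrecy of the codes in [1] follows from the independence of one noise term. A critical event keeps that term out of every intercepted packet, and the dynamics amplify it. The eavesdropper's estimator never has to be computed. It would be interesting to find an equally direct argument for the codes of [5], [6], whose later packets can still depend on the missed noise.

## Appendix: Proofs of Results

We use one elementary identity. Let $s$ and $r$ be square-integrable random vectors, where $s$ has mean zero and is independent of the pair $(r,\mathcal I)$. Then

$$\operatorname{Cov}\{s+r\mid\mathcal I\}=\operatorname{Cov}\{s\}+\operatorname{Cov}\{r\mid\mathcal I\}. \tag{9}$$

Indeed, the estimation error is $s+(r-\mathbb E\{r\mid\mathcal I\})$, and the cross terms vanish because $\mathbb E\{s\mid r,\mathcal I\}=0$.

### A. Proof of Lemma 1

We may assume $\mathbb P(\mathcal B_{k_0})>0$ and work under $\mathbb P(\,\cdot\mid\mathcal B_{k_0})$. Since $\mathcal I_k$ determines $\mathcal B_{k_0}$, this does not change $P_k$ on that event. Since $g$ determines $\mathcal B_{k_0}$, the noise vectors keep their joint law and remain independent of $g$.

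By (1) and (3),

$$x_k=\sum_{i=0}^kA^{k-i}w_i,\qquad z_j=\sum_{i=t_j+1}^{j}A^{j-i}w_i. \tag{10}$$

No intercepted packet $z_j$ contains $w_{k_0}$. If $j<k_0$, its sum ends before $k_0$. The packet with $j=k_0$ is not intercepted. If $j>k_0$, then $t_j\ge k_0$, so its sum starts after $k_0$.

Put $s=A^{k-k_0}w_{k_0}$ and $r=x_k-s$. Then $(r,\mathcal I_k)$ is a function of $g$ and $(w_i)_{i\ne k_0}$, so it is independent of $s$. By (9),

$$P_k\succeq\operatorname{Cov}\{s\}=A^{k-k_0}Q_{k_0}(A')^{k-k_0}.\qquad\blacksquare$$

### B. Proof of Theorem 1

We have $Q_{k_0}\succeq cI$, and the Frobenius norm of a matrix is at least its spectral radius. So Lemma 1 gives, almost surely on $\mathcal B_{k_0}$,

$$\operatorname{tr}P_k\ge c\,\|A^{k-k_0}\|^2\ge c\,\rho(A)^{2(k-k_0)}\quad\text{for all }k\ge k_0. \tag{11}$$

This is (ii). Under the hypothesis of (i), the countably many events $\mathcal B_{k_0}$ cover almost every outcome, so $\operatorname{tr}P_k\to\infty$ almost surely.

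Starting from $x_{-1}=0$, the user recovers $x_k=z_k+A^{k-t_k}x_{t_k}$ at each reception from the state recovered at the previous one. Thus $\hat x_{u,k}=x_k$ and $P_{u,k}=0$ when $\gamma_{u,k}=1$, as Definition 1 requires for $y_k=x_k$. $\blacksquare$

### C. Proof of Corollary 1

Let $d$ be the largest size of a Jordan block of $A$ whose eigenvalue has modulus $\rho(A)$. By the Jordan form, $\|A^i\|$ lies between two positive constant multiples of $(i+1)^{d-1}\rho(A)^i$ for all $i\ge0$. Since $\rho(A)>1$, the expansion of $x_k$ in (10) gives

$$\operatorname{tr}P^{op}_k\le b_1\sum_{i=0}^k\|A^i\|^2\le b_2\|A^k\|^2\le b_2\|A^{k_0}\|^2\|A^{k-k_0}\|^2,$$

with $b_1,b_2$ depending only on $A,Q,\Sigma_0$. Now apply the first inequality in (11). $\blacksquare$

### D. Proof of Theorem 2

Let $e_k=x_k-\bar x_k$ and $\xi_k=\bar x_k-A\bar x_{k-1}$. We use two standard properties of the Kalman filter for Gaussian systems [9].

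- The error $e_k$ is independent of $y_{0:k}$, and $\xi_0,\dots,\xi_k,e_k$ are mutually independent with mean zero.
- If $\Sigma_0=\bar P$, then for every $k\ge0$ the error $e_k$ has covariance $\Pi$, and the prediction error $x_k-A\bar x_{k-1}=\xi_k+e_k$ has covariance $\bar P$.

By these properties and (7), every $\xi_k$ has covariance

$$\bar Q=\bar P-\Pi=Q+A\Pi A'-\Pi. \tag{12}$$

Fix $k\ge k_0$ and condition on $\mathcal B_{k_0}$ as in the proof of Lemma 1. In place of (10) we have

$$x_k=e_k+\sum_{i=0}^kA^{k-i}\xi_i,\qquad z_j=\sum_{i=t_j+1}^jA^{j-i}\xi_i .$$

By the same three cases, no intercepted packet contains $\xi_{k_0}$. Put $s=A^{k-k_0}\xi_{k_0}$. The pair $(x_k-s,\mathcal I_k)$ is a function of $g$, $e_k$ and $(\xi_i)_{i\le k,\,i\ne k_0}$, so it is independent of $s$. By (9),

$$P_k\succeq A^{k-k_0}\bar Q(A')^{k-k_0}\quad\text{almost surely on }\mathcal B_{k_0}.$$

Choose a unit vector $q\in\mathbb C^n$ with $q^*A=\lambda q^*$ and $|\lambda|=\rho(A)$. By (12) and $\Pi\succeq0$,

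$$q^*\bar Qq=q^*Qq+(\rho(A)^2-1)\,q^*\Pi q\ge\lambda_{\min}(Q).$$

Therefore $\operatorname{tr}P_k\ge q^*P_kq\ge\lambda_{\min}(Q)\rho(A)^{2(k-k_0)}$, which is (ii). Almost sure divergence under the hypothesis of (i) follows as in Theorem 1.

For the user, return to the original measure. When $\gamma_{u,k}=1$, the user recovers $\bar x_k$ from (6) by the same successive decoding as before. The pair $(\bar x_k,\mathcal I^u_k)$ is a function of $(y_{0:k},g)$, so it is independent of $e_k$. Since $x_k=e_k+\bar x_k$, we obtain on $\{\gamma_{u,k}=1\}$ that $\hat x_{u,k}=\bar x_k$ and, by (9), that $P_{u,k}=\Pi=\operatorname{Cov}\{x_k\mid y_{0:k}\}$. $\blacksquare$
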